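# Leaving the superlinear convergence phase of the CG method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence of the conjugate gradient method is commonly described as ending in a superlinear phase, in which the rate keeps improving. We examine how far this is true for the worst-case error $E_k$ after $k$ steps in exact arithmetic. Always $E_{j+k}\le E_jE_k$, and we show that there is essentially no other restriction. Every finite submultiplicative sequence in $(0,1]$ is the worst-case curve of a symmetric positive definite matrix, after a stretching of the iteration index and up to a factor 2. A random initial error follows the same curve with high probability. The stretching is necessary and the factor 2 is optimal. The matrices constructed are very ill-conditioned and have tight clusters of eigenvalues. In the opposite direction, suppose that consecutive distinct eigenvalues have ratios at least $e^\delta$, where $0<\delta\le1$. Then $E_k$ is log-concave up to the factor $64/\delta$, whatever the order and the condition number of the matrix. The dependence on $\delta$ is optimal.

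## 1 Introduction

Consider the conjugate gradient (CG) method, in exact arithmetic, for a system $Ax=b$ with a symmetric positive definite (spd) matrix. Let $\Lambda$ be the set of eigenvalues of $A$, and let $\pi_k^1$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. The errors $e_k$ satisfy

$$\max_{e_0\neq0}\frac{\|e_k\|_A}{\|e_0\|_A}=E_k=E_k(\Lambda):=\min_{P\in\pi_k^1}\max_{\lambda\in\Lambda}|P(\lambda)|,\tag{1}$$

see Greenbaum [10]. We call $(E_k)$ the *worst-case curve*. Every convergence estimate that uses only the eigenvalues is an upper bound for it.

The usual description of CG has a sublinear, a linear and finally a superlinear phase [1]. Axelsson and Karátson [2] asked at which iteration the last phase begins for a general initial error, and bounded this index for several eigenvalue distributions. The question presupposes that the phase lasts once it has begun. Yet in one of their experiments, with an anisotropic equation, a superlinear phase breaks off and a second one starts later. Delays caused by close eigenvalues were also analysed by van der Sluis and van der Vorst [15]. This leads to the problem studied here: *which shapes can the worst-case curve have, and when is the superlinear phase permanent?*

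For one specially chosen initial error, any decreasing error curve can occur. See Meurant [13] for CG, and Greenbaum, Pták and Strakoš [11] for GMRES. These results do not prescribe the maximum (1), where the initial error is no longer at our disposal.

For (1) itself, Beckermann and Kuijlaars [5, 6] found an asymptotic upper bound for sequences of matrices with a limiting eigenvalue distribution, with $k$ proportional to the order. Their bound is log-concave, and it is sharp under a condition that excludes very close eigenvalues. Beckermann and Helart [4] turned it into an upper bound for a single matrix, for a class of distributions. In approximation theory, Goncharov and Hatinoğlu [9] constructed sets whose normalized Chebyshev norms exceed a given subexponential sequence. To our knowledge, no earlier work describes the possible worst-case curves or gives a two-sided concavity estimate for a general individual matrix.

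We prove two main results.

* **General spectra (Theorem 5.1).** Let $s_0=1$ and $s_1,\dots,s_m\in(0,1]$ satisfy $s_{i+j}\le s_is_j$. For every large $K$ there is an spd matrix with $E_{jK}$ as close as we wish to $2s_j/(1+s_j^2)$, for all $j\le m$. In particular, the superlinear phase can be entered and left any number of times. We give no bound for $K$, the order or the condition number.

* **Separated spectra (Theorem 6.1).** Let the logarithms of distinct eigenvalues differ by at least $\delta\in(0,1]$. Then, until finite termination, $E_k$ lies within the factor $64/\delta$ of a sequence whose successive ratios never increase. No distribution of the eigenvalues is assumed.

Together they classify the continuous limit shapes of $-\ln E_k$ (Theorem 7.1). These are exactly the superadditive functions in general. They are exactly the convex functions when $\ln(1/\delta)$ is negligible on the scale of $-\ln E_k$.

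All results apply to preconditioned systems, with $\Lambda$ the spectrum of the preconditioned matrix.

## 2 Basic estimates and the problem

Let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues. Then $E_0=1$, the sequence $E_k$ is nonincreasing, and $E_k>0$ exactly when $k<n$. If $w_\lambda$ is the fraction of $\|e_0\|_A^2$ carried by the eigenspace of $\lambda$, then

$$\frac{\|e_k\|_A^2}{\|e_0\|_A^2}=\min_{P\in\pi_k^1}\sum_{\lambda\in\Lambda}w_\lambda P(\lambda)^2.\tag{2}$$

For $I\subset\Lambda$ and $\lambda\in I$, let

$$\ell_\lambda^I:=\prod_{\mu\in I,\ \mu\ne\lambda}\frac{\mu}{\mu-\lambda}.$$

This is the value at the origin of a Lagrange basis polynomial. We use the known formula [10, 12]

$$\frac1{E_k}=\min_{I\subset\Lambda,\ |I|=k+1}\ \sum_{\lambda\in I}|\ell_\lambda^I|\qquad(0\le k<n).\tag{3}$$

Interpolation shows that every sum is at least $1/E_k$, and equality holds on an alternation set of the optimal polynomial.

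Multiplying two optimal polynomials gives

$$E_{j+k}\le E_jE_k.\tag{4}$$

We call a sequence with this property *submultiplicative*. A permanent superlinear phase corresponds to the stronger property that $E_{k+1}/E_k$ is nonincreasing, that is, that $E_k$ is *log-concave*. Our problem is to locate the worst-case curves between these two properties.

## 3 Estimates via a splitting of the spectrum

We start from a fixed set $\Lambda_0$ and add narrow clusters of much larger eigenvalues. Each zero that a polynomial spends on $\Lambda_0$ makes it large on the clusters, and this must be compensated by further zeros. Such bookkeeping is classical in upper bounds for outliers and clusters [1, 3]. We need a setting where it is exact.

Fix an integer $M\ge1$. Vectors in $\mathbf R^M$ have coordinates $v(1),\dots,v(M)$, the ceiling $\lceil v\rceil$ is taken coordinatewise, and $u:=(1,2,\dots,M)$.

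A *scheme* is a finite list of pairs $(\rho_b,d_b)$, $b=1,\dots,B$, with $0<\rho_1\le\dots\le\rho_B$ and $d_b>0$. It defines vectors recursively by

$$h_b:=\rho_bu+\sum_{c<b}(\rho_b-\rho_c)\mu_c,\qquad \mu_b:=\lceil h_b/d_b\rceil,\qquad N:=u+\sum_{b=1}^B\mu_b.\tag{5}$$

We require that no coordinate of any $h_b/d_b$ be an integer. We call $N$ the *count* of the scheme. Its coordinates are strictly increasing. The empty scheme has count $u$.

Let $\Lambda_0\subset(0,\infty)$ be a finite set with at least $N(M)$ points. For large $R$, put $x_b:=4^bR^{\rho_b}$ and

$$\Lambda_R:=\Lambda_0\cup\bigcup_{b=1}^B\bigl\{x_b(1+iR^{-d_b}):\ i=0,1,\dots,N(M)\bigr\}.\tag{6}$$

The next result says that $y$ iterations on $\Lambda_0$ cost $N(y)$ iterations on $\Lambda_R$.

**Proposition 3.1** *Let $k<N(M)$. Let $y$ be the largest index with $N(y)\le k$, or $y=0$ if there is none. Then*

$$\lim_{R\to\infty}E_k(\Lambda_R)=E_y(\Lambda_0).\tag{7}$$

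*If the points in* (6) *carry positive weights $w_\lambda$ that do not depend on $R$, then*

$$\liminf_{R\to\infty}\ \min_{P\in\pi_k^1}\sum_{\lambda\in\Lambda_R}w_\lambda P(\lambda)^2\ \ge\ \min_{P\in\pi_y^1}\sum_{\lambda\in\Lambda_0}w_\lambda P(\lambda)^2.\tag{8}$$

**Proof.** The upper bound in (7) is trivial for $y=0$. For $y\ge1$, let $P\in\pi_y^1$ be optimal on $\Lambda_0$ and consider

$$P(\lambda)\prod_{b=1}^B(1-\lambda/x_b)^{\mu_b(y)}.$$

This polynomial has degree at most $N(y)$ and tends to $P$ on $\Lambda_0$. On the $b$th cluster it is $O(R^{h_b(y)-d_b\mu_b(y)})$. The exponent is negative because $h_b(y)/d_b$ is not an integer. The upper bound follows.

The optimal polynomials on the left of (7) and (8) are bounded on $\Lambda_R$, uniformly in $R$, by comparison with $P\equiv1$. Hence both lower bounds follow from this claim: *if $P_R\in\pi_k^1$ is uniformly bounded on $\Lambda_R$ along a sequence $R\to\infty$, then a subsequence converges to an element of $\pi_y^1$.*

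Since $|\Lambda_0|>k$, a subsequence converges coefficientwise. Suppose that the limit has degree at least $y+1$. Then, for large $R$, at least $y+1$ zeros of $P_R$ lie in a fixed disc. The discs $D_b:=\{|z-x_b|\le x_b/2\}$ are disjoint from each other and eventually from that disc. After passing to a further subsequence, $D_b$ contains a fixed number $\nu_b$ of zeros.

Write $P_R(\lambda)=\prod_z(1-\lambda/z)$, and let $\lambda$ belong to the $b$th cluster. For large $R$ we have $|\lambda-x_b|\le x_b/4$. Therefore:

* every zero outside $D_b$ gives a factor of modulus at least $1/6$;
* every zero in $D_c$, $c<b$, gives a factor of modulus at least $R^{\rho_b-\rho_c}/6$;
* every zero in the fixed disc gives a factor of modulus at least a constant times $R^{\rho_b}$.

A monic polynomial of degree $\nu$ has modulus at least $\nu!/2^\nu$ at one of the points $0,\dots,\nu$, since its $\nu$th difference equals $\nu!$. So the zeros in $D_b$ together give at least a constant times $R^{-d_b\nu_b}$ at some point of the cluster. As $P_R$ is bounded there,

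$$d_b\nu_b\ge\rho_b(y+1)+\sum_{c<b}(\rho_b-\rho_c)\nu_c .$$

Here $y+1\le M$. Induction on $b$ gives $\nu_b\ge\mu_b(y+1)$. Hence $k\ge y+1+\sum_b\nu_b\ge N(y+1)$, contrary to the definition of $y$. ∎

## 4 Attainable iteration counts

Let $\mathcal S$ be the set of positive, nondecreasing, subadditive vectors:

$$0<v(1)\le\dots\le v(M),\qquad v(y+y')\le v(y)+v(y')\quad(y+y'\le M).$$

Such a vector remains subadditive when it is continued by $v(y)=v(M)$ for $y>M$. Consequently, for $v\in\mathcal S$, $1\le y\le M$ and every nonnegative integer vector $z$,

$$z\cdot u\ge y\quad\Longrightarrow\quad z\cdot v\ge v(y).\tag{9}$$

We show that counts approximate every direction in $\mathcal S$. The generation of subadditive functions by repeated rounding is familiar from integer programming, see Chvátal [8] and Blair and Jeroslow [7]. There, earlier results may be added with arbitrary nonnegative coefficients. In (5) the coefficients are dictated by the positions of the clusters, so we need a different argument.

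### 4.1 Adding clusters at a new scale

Let $\mathcal R$ be the closure of the set of positive multiples of counts. For a positive vector $v$, call $\alpha>0$ *admissible* if $\alpha v$ has no integer coordinate. Let $C(v)$ be the closed convex cone generated by the vectors $\lceil\alpha v\rceil$ with $\alpha$ admissible. Since $\lceil\alpha v\rceil/\alpha\to v$ as $\alpha\to\infty$, we have $v\in C(v)$.

**Proposition 4.1** *Let $v\in\mathcal R$ be positive, and let $\alpha_1,\dots,\alpha_r$ be admissible. Then there is a count $N$ such that $N+\sum_in_i\lceil\alpha_iv\rceil$ is a count for all integers $n_i\ge0$. Consequently $C(v)\subset\mathcal R$.*

**Proof.** Choose a scheme and $\gamma>0$ with $\gamma N$ close to $v$. Append pairs with a common first entry $\rho$, larger than all the previous ones. By (5), they all have the same vector

$$h=\rho N-\sum_{c\le B}\rho_c\mu_c .$$

For large $\rho$, the vector $\gamma h/\rho$ is close to $v$. If it is close enough, then for $d=\rho/(\gamma\alpha_i)$ the vector $h/d$ has no integer coordinate and $\lceil h/d\rceil=\lceil\alpha_iv\rceil$. Append $n_i$ copies of this pair $(\rho,d)$ for each $i$. The last assertion follows by letting the $n_i$ grow in given proportions. ∎

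**Proposition 4.2** *Let $v$ be positive and $x\in\mathbf R^M$. Assume one of the following.*

*(i) No nonzero integer vector is orthogonal to $v$.*

*(ii) The integer vectors orthogonal to $v$ are the integer multiples of one vector $\xi$, where $\xi\cdot x>0$ and the positive coordinates of $\xi$ have sum at least 2.*

*Then $v+\varepsilon x\in C(v)$ for all small $\varepsilon>0$.*

**Proof.** In case (i) put $\xi=0$. The convex cone $\mathcal T:=\{t(v'-v):t\ge0,\ v'\in C(v)\}$ contains $\pm v$ and all vectors $\lceil\alpha v\rceil-\alpha v$ with $\alpha$ admissible. It suffices to show that $x\in\mathcal T$.

Kronecker's approximation theorem states that $\alpha v+\theta$ comes arbitrarily close to $\mathbf Z^M$ for suitable $\alpha>0$, provided that $\zeta\cdot\theta$ is an integer for every integer vector $\zeta$ orthogonal to $v$. Hence $\overline{\mathcal T}$ contains every $\theta\in(0,1)^M$ with $\xi\cdot\theta\in\mathbf Z$.

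If $\xi\cdot x'=0$, then $\theta=t(v+tx')$ is such a vector for small $t>0$. So $x'\in\overline{\mathcal T}$. In case (i) this gives $\overline{\mathcal T}=\mathbf R^M$.

In case (ii), the function $\xi\cdot\theta$ takes on $(0,1)^M$ the value 0 and values greater than 1. It therefore takes the value 1. Thus $\overline{\mathcal T}$ contains the half-space $\{x':\xi\cdot x'\ge0\}$.

In both cases $x$ is an interior point of $\overline{\mathcal T}$. A convex set in $\mathbf R^M$ has the same interior as its closure, so $x\in\mathcal T$. ∎

### 4.2 General subadditive counts

**Theorem 4.1** *Let $v\in\mathcal S$ and $\varepsilon>0$. For every sufficiently large integer $K$ there is a scheme whose count satisfies $\|N/K-v\|_\infty<\varepsilon$.*

**Proof.** It suffices to prove $\mathcal S\subset\mathcal R$. Indeed, one can then take a large admissible $\alpha$ and use the counts $N+\lfloor K/\alpha\rfloor\lceil\alpha v\rceil$ of Proposition 4.1.

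Consider the vectors $\lceil u/d\rceil$, with one irrational $d$ in each interval $(i,i+1)$, $i=1,\dots,M$. For $i<M$ the vector starts with $i$ ones followed by a two. For $i=M$ it consists of ones. These $M$ vectors are linearly independent. Hence the cone $C(u)\subset\mathcal R$ has interior points, and by convexity it has them arbitrarily close to $u$. The convex set $\mathcal S$ has the interior point $(\sqrt y)_{y\le M}$, so its interior is dense in it.

We can therefore choose $p\in C(u)$ with $\|p-u\|_\infty<1/M$, and $q\in\mathcal S$ arbitrarily close to $v$, such that the $2M$ coordinates of $p$ and $q$ are algebraically independent over $\mathbf Q$. We show that $q\in\mathcal R$.

Let $v_t:=(1-t)p+tq$, and let $t$ be the largest number in $[0,1]$ with $v_t\in\mathcal R$. Suppose that $t<1$. We verify the assumptions of Proposition 4.2 for $v_t$ and $x=q-p$.

If two integer vectors $\xi,\xi'$ are orthogonal to $v_t$, then

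$$(\xi\cdot p)(\xi'\cdot q)=(\xi'\cdot p)(\xi\cdot q).$$

By algebraic independence, they are linearly dependent. So either (i) holds, or the integer vectors orthogonal to $v_t$ are the multiples of some $\xi\ne0$.

In the latter case $\xi\cdot p\ne0$, and so $t>0$. Choose the sign of $\xi$ so that

$$\xi\cdot p<0<\xi\cdot q .$$

Then $\xi\cdot x>0$, and $\xi$ has a positive coordinate. Suppose that the positive coordinates have sum 1. Then $\xi$ is the $y$th unit vector minus a nonnegative integer vector $z$, for some $y$, and

$$p(y)<z\cdot p,\qquad q(y)>z\cdot q.$$

By (9), the second inequality forces $z\cdot u\le y-1$. The coordinates of $z$ then have sum at most $M-1$, so

$$z\cdot p\le y-1+\frac{M-1}{M}<p(y).$$

This contradicts the first inequality. Thus (ii) holds.

Propositions 4.1 and 4.2 now give $v_{t'}\in C(v_t)\subset\mathcal R$ for $t'$ slightly larger than $t$. This contradicts the choice of $t$. Hence $q\in\mathcal R$, and $v\in\mathcal R$ because $\mathcal R$ is closed. ∎

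## 5 Prescribing the worst-case curve

We now take for $\Lambda_0$ a fine grid in a long interval. On such a set CG follows the Chebyshev bound in small steps. The clusters determine how many iterations each of these steps takes.

**Theorem 5.1** *Let $s_0=1$, and let $s_1,\dots,s_m\in(0,1]$ satisfy $s_{i+j}\le s_is_j$ for $i+j\le m$. Let $0<\eta<1$. For every sufficiently large integer $K$ there is an spd matrix $A$ with the following properties, for all integers $j,k$ such that*

$$0\le j\le m,\qquad jK\le k\le(j+1-\eta)K.\tag{10}$$

*(a) The worst-case error satisfies*

$$\Bigl|E_k-\frac{2s_j}{1+s_j^2}\Bigr|\le\eta .$$

*(b) If $e_0$ is a standard Gaussian vector, then with probability at least $1-\eta$, simultaneously for all these $j,k$,*

$$(1-\eta)s_j\le\frac{\|e_k\|_A}{\|e_0\|_A}\le E_k\le2s_j.\tag{11}$$

**Proof.** For $g>0$ put $y_j:=\lfloor g^{-1}\ln(1/s_j)\rfloor$. These integers are nondecreasing, $y_0=0$, and $y_i+y_j\le y_{i+j}$. Moreover $e^{-y_jg}\ge s_j$. Fix $g$ so small that

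$$\Bigl|\frac1{\cosh(y_jg)}-\frac{2s_j}{1+s_j^2}\Bigr|<\eta,\qquad\frac1{\cosh(y_jg)}<2s_j\qquad(0\le j\le m).\tag{12}$$

*The clusters.* Let $M:=y_m+1$. Define

$$F(y):=\min\{j:\ y\le y_j\}\quad(1\le y<M),\qquad F(M):=m+1.$$

This vector is positive and nondecreasing. It is also subadditive. If $F(y)+F(y')\le m$, this follows from $y_i+y_j\le y_{i+j}$, and otherwise from $F\le m+1$.

Apply Theorem 4.1 with $\varepsilon=\eta/(2m+2)$ and $v=(1-\varepsilon)F$. For every large $K$ we obtain a scheme with

$$(F(y)-\eta)K<N(y)\le F(y)K\qquad(1\le y\le M).$$

Under (10) we then have $k<N(M)$, and $N(y)\le k$ holds exactly when $F(y)\le j$. So the index $y$ in Proposition 3.1 equals $y_j$.

*The small eigenvalues.* Let $\Delta:=[\cosh g-1,\cosh g+1]$. The Chebyshev polynomials give $E_y(\Delta)=1/\cosh(yg)$. For $P\in\pi_y^1$, the function

$$Q(\zeta):=\zeta^yP\bigl(\cosh g-(\zeta+\zeta^{-1})/2\bigr)$$

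is a polynomial with $Q(e^{-g})=e^{-yg}$. Let $\omega$ be the image on $\Delta$ of the Poisson measure of the unit circle at the point $e^{-g}$. It is a probability measure with support $\Delta$. Poisson's formula and the Cauchy–Schwarz inequality give

$$\int_\Delta P^2\,d\omega\ge e^{-2yg}.\tag{13}$$

Let $\tau>0$ be small. Choose a finite set $\Lambda_0\subset\Delta$ with at least $N(M)$ points, and positive weights $w_\lambda$ with sum $1-\tau$, such that

$$\max_{\Lambda_0}|P|\ge(1-\tau)\max_\Delta|P|,\qquad\sum_{\Lambda_0}w_\lambda P(\lambda)^2\ge(1-2\tau)\int_\Delta P^2\,d\omega$$

for all polynomials of degree at most $M$. A fine discretization of $(1-\tau)\omega$ does this, because these polynomials form a finite-dimensional space. Distribute the remaining weight $\tau$ equally over the cluster points in (6).

Take first $\tau$ small and then $R$ large. By (7) and (12), the set $\Lambda_R$ satisfies (a) and $E_k\le2s_j$. By (8) and (13),

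$$\min_{P\in\pi_k^1}\sum_{\Lambda_R}w_\lambda P(\lambda)^2\ge(1-\eta)s_j^2\tag{14}$$

for all the finitely many pairs in (10).

*The multiplicities.* Let $A$ be diagonal, and give $\lambda\in\Lambda_R$ the multiplicity $\lceil\beta w_\lambda/\lambda\rceil$. For Gaussian $e_0$, the law of large numbers shows that the energy fractions in (2) tend in probability to $w_\lambda$ as $\beta\to\infty$. For large $\beta$ they all exceed $(1-\eta)w_\lambda$ with probability at least $1-\eta$. Then (2) and (14) give (11). ∎

**Example 1** (Arbitrary behaviour after a linear phase). Let $0<q\le1$ and $1\ge c_{r+1}\ge\dots\ge c_{2r+1}>0$. Put

$$s_j=q^j\quad(j\le r),\qquad s_j=c_jq^j\quad(r<j\le2r+1).$$

If $i+j\le2r+1$, then one of $i,j$ is at most $r$. Hence the sequence is submultiplicative. So a linear phase can be followed, for an equally long time, by any succession of rates not slower than the linear one. In particular, acceleration and deceleration can alternate any number of times. Raising all $s_j$ to a high power makes the factor 2 immaterial.

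**Example 2** (The factor 2 is optimal). Let $P\in\pi_K^1$ be optimal with $E_K>0$, and let $T_m$ be the Chebyshev polynomial. The polynomial $T_m(P/E_K)/T_m(1/E_K)$ shows that $E_{mK}\le1/T_m(1/E_K)$.

Now let $s_j=s^j$, and suppose that $E_K\le cs<1$ with a constant $c<2$. Then

$$E_{mK}\le2\Bigl(\frac{cs}{1+\sqrt{1-c^2s^2}}\Bigr)^m.$$

For small $s$ the right side is $o(s^m)$ as $m\to\infty$. This is incompatible with the lower bound in (11).

**Example 3** (The stretching is necessary). The sequence $1,s,s^4,s^6,s^8,s^{10}$ is submultiplicative. Suppose that $E_1,E_2,E_3$ have the orders $s,s^4,s^6$ as $s\to0$, and normalize $\lambda_1=1$. Then $\lambda_n-1$ has order $s$.

For an interior eigenvalue $\lambda$, formula (3) with $I=\{1,\lambda,\lambda_n\}$ gives $E_2\ge cs\operatorname{dist}(\lambda,\{1,\lambda_n\})$, with a constant $c>0$. So $\Lambda$ consists of two groups with diameters $d,d'=O(s^3)$.

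If both diameters are positive, (3) with the four endpoints gives $E_3\ge cs^2\min(d,d')$. Hence one group has diameter $O(s^4)$. A double zero in that group and a triple zero in the other give $E_5=O(s^{11})$. Thus the sequence cannot be followed with $K=1$ within any fixed factor.

**Remark 5.1** Proposition 3.1 holds, with the same proof, for complex sets $\Lambda_0$ and complex polynomials. On the circle $|\lambda-1|=e^{-g}$ the min–max value is $e^{-yg}$. Using this circle in place of $\Delta$ gives (a) with $s_j$ in place of $2s_j/(1+s_j^2)$. So for the worst-case GMRES residuals of normal matrices [12], the factor 2 disappears.

**Remark 5.2** These spectra occur for preconditioned diffusion problems. Discretize $-(aU')'=f$, $U(0)=U'(1)=0$, by linear finite elements, with $a$ constant on each element. Precondition by the same problem with $a\equiv1$. Both quadratic forms are diagonal in the element slopes, so $\Lambda$ is the set of values of $a$.

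## 6 Estimates for separated eigenvalues

The construction above uses very small gaps. We now show that a large deviation from log-concavity is impossible without them. The proof averages two optimal node sets in (3) and rounds the resulting counting function. Such rounding is a standard way to discretize logarithmic potentials [14]. Here it is done upwards, which makes the error factor an average of simple fractions.

**Theorem 6.1** *Let $0<\delta\le1$, and let the distinct eigenvalues satisfy $\lambda_{i+1}\ge e^\delta\lambda_i$. If $0\le j<k<l<n$ and $k=\theta j+(1-\theta)l$, then*

$$E_k\ge\frac\delta{64}\,E_j^{\theta}E_l^{1-\theta}.\tag{15}$$

*Consequently, the least log-concave majorant $(\bar E_k)$ of $(E_k)_{k<n}$ satisfies*

$$\frac\delta{64}\,\bar E_k\le E_k\le\bar E_k\qquad(0\le k<n).$$

**Proof.** Put $g_t(z):=(1-z/t)^{-1}$ for $0<t<\infty$, and $g_\infty:=1$. For a nonempty set $I\subset\Lambda$, partial fractions give

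$$f_I:=\prod_{\lambda\in I}g_\lambda=\sum_{\lambda\in I}\ell_\lambda^I\,g_\lambda.\tag{16}$$

*Step 1. The nodes.* Let $I$ and $I'$ attain the minimum (3) for the indices $j$ and $l$. The function

$$X(t):=\theta\,|I\cap(0,t]|+(1-\theta)\,|I'\cap(0,t]|$$

increases from 0 to $k+1$ by jumps of size at most 1. So $\lceil X\rceil$ is the counting function of a set $J=\{x_1<\dots<x_{k+1}\}\subset\Lambda$. Write $\ell_r:=\ell^J_{x_r}$. By (3), it suffices to bound $\sum_r|\ell_r|$.

The difference $D:=\lceil X\rceil-X$ takes values in $[0,1)$ and vanishes outside $[\lambda_1,\lambda_n]$. Integration by parts gives, for nonreal $z$,

$$|f_J|=|H|\,|f_I|^\theta|f_{I'}|^{1-\theta},\qquad H(z):=\exp\int_{\lambda_1}^{\lambda_n} D(t)\Bigl(\frac1{t-z}-\frac1t\Bigr)dt.\tag{17}$$

For $\operatorname{Im}z>0$ the integral has imaginary part in $[0,\pi)$, so $\operatorname{Im}H(z)\ge0$. Further, $H$ is analytic off $[\lambda_1,\lambda_n]$, and it is positive on the rest of the real axis and at infinity. The Nevanlinna representation therefore reads

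$$H(z)=H(\infty)+\int\frac{d\nu(t)}{t-z},$$

with a measure $\nu\ge0$ on $[\lambda_1,\lambda_n]$. Since $H(0)=1$, the function $H$ is an average of the functions $g_t$, $0<t\le\infty$, with respect to a probability measure.

*Step 2. The large nodes.* We have $|\ln(x_r/x_i)|\ge|r-i|\delta$. Comparison with an integral gives $-\sum_{p\ge1}\ln(1-e^{-p\delta})\le\pi^2/(6\delta)$. Hence

$$|\ell_r|\le\prod_{p=1}^{r-1}e^{-p\delta}\prod_{p\ge1}(1-e^{-p\delta})^{-2}\le\exp\Bigl(\frac{\pi^2}{3\delta}-\frac{\delta r(r-1)}2\Bigr).$$

Let $r_0:=\lceil3/\delta\rceil$, so that $3\le r_0\le4/\delta$. For $r>r_0$ the exponent is at most $1.1(r-1)-1.5r$. Therefore

$$\sum_{r>r_0}|\ell_r|\le\sum_{r\ge4}e^{-0.4r-1.1}<1.\tag{18}$$

*Step 3. The small nodes.* From now on $r\le\min(r_0,k+1)$. Choose $\phi\in(0,\pi)$ with $2\sin(\phi/2)=\delta$, and put $z_r:=x_re^{\mathrm i\phi}$. For real $a$,

$$|1-e^{a+\mathrm i\phi}|^2=e^a\bigl(4\sinh^2(a/2)+\delta^2\bigr).\tag{19}$$

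Thus $|1-z_r/x_r|=\delta$, and for $i\ne r$,

$$\frac{|1-z_r/x_i|^2}{|1-x_r/x_i|^2}\le1+\frac1{(r-i)^2}.$$

Since $\prod_{p\ge1}(1+p^{-2})=\sinh(\pi)/\pi<3.68$, it follows that

$$|\ell_r|\le3.68\,\delta\,|f_J(z_r)|.\tag{20}$$

Let $\|f\|^2:=\sum_r|f(z_r)|^2$, summed over these $r$. For finite $t$ put $a_r:=\ln(x_r/t)$. Then

$$|g_t(z_r)|\le1+(a_r^2+\delta^2)^{-1/2}.$$

For $a_r\ge0$ this follows from (19), even without the term 1. For $a_r<0$, use also the identity $(1-\zeta)^{-1}=1-(1-\zeta^{-1})^{-1}$. The numbers $a_r$ are at least $\delta$ apart, so

$$\|g_t\|\le\sqrt{r_0}+\frac1\delta\Bigl(2\sum_{p\ge0}\frac1{p^2+1}\Bigr)^{1/2}\le\frac{4.1}\delta.$$

This bound holds for $t=\infty$ as well. By Step 1 and (16),

$$\|H\|\le\frac{4.1}\delta,\qquad\|f_I\|\le\frac{4.1}{\delta E_j},\qquad\|f_{I'}\|\le\frac{4.1}{\delta E_l}.$$

Apply Hölder's inequality to (17), with exponents $2$, $2/\theta$ and $2/(1-\theta)$. Together with (18) and (20), this yields

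$$\frac1{E_k}\le\sum_{r=1}^{k+1}|\ell_r|\le1+\frac{3.68\cdot4.1^2}{\delta\,E_j^\theta E_l^{1-\theta}}\le\frac{64}{\delta\,E_j^\theta E_l^{1-\theta}}.$$

This is (15). Finally, $\bar E_k$ is the largest of $E_k$ and the products $E_j^\theta E_l^{1-\theta}$ occurring in (15). ∎

Solving (15) for $E_l$ shows in what sense a rate, once reached, is kept.

**Corollary 6.1** *Under the gap assumption of Theorem 6.1, let $j<k<n$ and $q>0$. If $E_k\le(\delta/64)\,q^{k-j}E_j$, then $E_l\le q^{l-j}E_j$ for all $l\ge k$.*

**Remark 6.1** If all energy fractions of $e_0$ are at least $w>0$, then (2) gives $\sqrt w\,E_k\le\|e_k\|_A/\|e_0\|_A\le E_k$. So the actual error curve is log-concave up to the factor $64/(\delta\sqrt w)$.

**Example 4** (Arithmetic and power distributions). Two of the distributions considered in [2] are $\lambda_i=a+i(b-a)/n$ and $\lambda_i=i^\nu$, with fixed $b>a>0$ and $\nu>0$. In both cases one can take $\delta$ of order $1/n$. Hence $\ln E_k$ differs from a concave sequence by at most $\ln n+O(1)$, uniformly for $0\le k<n$.

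**Example 5** (The order $1/\delta$ is optimal). We show that $\delta/64$ in (15) cannot be replaced by $c\delta$ with $c>1/2$. Let $\delta\to0$, and put $L:=\ln(1/\delta)$, $R:=e^{L^3}$ and $g:=\operatorname{arcosh}3$. Take

$$\Lambda=\{1,e^\delta\}\cup\{Re^{i\delta}:\ i=0,1,\dots,\lfloor\delta^{-1}\ln2\rfloor\},$$

$$j=\lfloor(L^3-L)/g\rfloor,\qquad k=\lceil(L^3+2L)/g\rceil,\qquad l=\lfloor2(L^3-L)/g\rfloor.$$

The polynomial

$$\Bigl(1-\frac{2\lambda}{1+e^\delta}\Bigr)\frac{T_{k-1}(3-2\lambda/R)}{T_{k-1}(3)}$$

has modulus at most $\tanh(\delta/2)$ at the two small eigenvalues. It is $O(\delta^2)$ on $[R,2R]$. So $E_k\le\delta/2$ for small $\delta$.

Conversely, let $P\in\pi_r^1$ with $r\le l$, and let $|P|\le1$ on $\Lambda$. Since $l^2\delta\to0$, Markov's inequality gives $|P|\le2$ on $[R,2R]$. The Bernstein–Walsh inequality then gives $P=O(e^{rg})$ in the disc $|z|\le R/L^3$. By Cauchy's estimates, on $[0,3]$,

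$$P'=O(e^{rg}L^3/R),\qquad P''=O(e^{rg}L^6/R^2).$$

For $r=j$ we get $P'=o(1)$, so $E_j\to1$. For $r=l$, the polynomial differs on $[0,3]$ by $o(\delta)$ from an element of $\pi_1^1$. So $E_l\ge\tanh(\delta/2)-o(\delta)$. Finally $1-\theta=O(L^{-2})$, and hence $E_j^\theta E_l^{1-\theta}\to1$.

## 7 Limit shapes of the convergence curve

Convergence histories are usually drawn on a logarithmic scale. On that scale the two main theorems give exact classifications.

Let $\varphi:[0,1]\to[0,\infty)$ be continuous, with $\varphi(0)=0$. We call $\varphi$ a *limit shape* of a sequence of spectra $\Lambda^{(m)}$ if there are $K_m\to\infty$ and $L_m\to\infty$ such that

$$-\frac1{L_m}\ln E_{\lfloor tK_m\rfloor}(\Lambda^{(m)})\to\varphi(t)\qquad(0\le t\le1).$$

Let $\delta_m$ be the minimum of 1 and the numbers $\ln(\lambda_{i+1}/\lambda_i)$ for $\Lambda^{(m)}$.

**Theorem 7.1** *Let $\varphi$ be as above.*

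*(a) It is a limit shape of some sequence of spd matrices if and only if $\varphi(t+t')\ge\varphi(t)+\varphi(t')$ whenever $t,t'\ge0$ and $t+t'\le1$.*

*(b) It is a limit shape of some such sequence with $\ln(1/\delta_m)=o(L_m)$ if and only if it is convex.*

**Proof.** Necessity follows from (4) in case (a), and from (15) in case (b).

For sufficiency in (a), apply Theorem 5.1 with $s_j=\exp(-m\varphi(j/m))$ and $\eta=1/2$. By (11), $s_j/2\le E_{jK}\le2s_j$. Put $K_m=mK$ and $L_m=m$. The limit follows from the monotonicity of $E_k$ and the continuity of $\varphi$.

For sufficiency in (b), put $K_m=m$, $L_m=m^3$ and

$$\varepsilon_j:=2^{-j}\exp\Bigl(-L_m\bigl[\varphi(\tfrac jm)-\varphi(\tfrac{j-1}m)\bigr]\Bigr)\quad(1\le j\le m),\qquad\varepsilon_{m+1}:=0.$$

The increments of $\varphi$ are nonnegative and nondecreasing. Hence $\varepsilon_1\le1/2$ and $\varepsilon_{j+1}\le\varepsilon_j/2$. Let $\Lambda^{(m)}:=\{1+\varepsilon_j:\ 1\le j\le m+1\}$.

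Annihilating the $k$ largest eigenvalues, as in [2], gives $E_k\le\varepsilon_1\cdots\varepsilon_k$. For a lower bound, use (3) with the $k+1$ largest eigenvalues. Since $|\varepsilon_i-\varepsilon_j|\ge\varepsilon_{\min(i,j)}/2$ for $i\neq j$, we get

$$E_k\ge\frac{\varepsilon_1\cdots\varepsilon_k}{(k+1)4^k}.$$

Thus $-\ln E_k=L_m\varphi(k/m)+O(m^2)$ for $k\le m$. Finally $\delta_m\ge\varepsilon_m/2$, so $\ln(1/\delta_m)=o(L_m)$ by the continuity of $\varphi$ at 1. ∎

## 8 Conclusions

For general spd matrices, the worst-case CG curve has no fixed succession of phases. Up to a stretching of the iteration index and a factor 2, submultiplicativity is its only property over a finite number of steps.

The familiar picture of an improving rate holds when the eigenvalues are separated. With logarithmic gaps at least $\delta$, the curve stays within the factor $64/\delta$ of a log-concave one. So a deep interruption of the superlinear phase requires close eigenvalues, and by Example 5 it can be as deep as a constant times $1/\delta$.

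All results concern exact arithmetic. We have not determined how large $K$ must be in Theorem 5.1, which shapes remain possible for bounded condition numbers, or the best constant in (15), which lies between $1/64$ and $1/2$.
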